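\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Stability without Truncation:\\ A Short Proof of the Finite-$L_p$ McDiarmid Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability bounds of Lei, Bonnerjee, Han and Wu (2026) for heavy-tailed losses rest on one inequality. If the replace-one increments of a function of independent variables have envelopes in $L_p$, $p\ge2$, then its tail is at most a Gaussian term plus a polynomial term. We give a self-contained proof that takes about a page and improves both of their constants for every $p$. It applies Markov's inequality once, to the test function $\varphi(s)=\E(s+\xi)_+^p$, where $\xi$ is exponentially distributed. It needs no truncation, no moment generating function, no Gaussian comparison and no separation into regimes. The same argument applies to general martingales, with optimal constants when $2<p\le3$.
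\end{abstract}

\section{Introduction}

A learning algorithm is stable when changing one training point has little effect on its loss. Since \citet{BE02}, stability has been turned into high-probability generalization bounds through the bounded-differences inequality of \citet{McD89}. For heavy-tailed losses, \citet[Theorem~2.2]{Lei26} replace that inequality by one that needs only a finite $p$-th moment of each increment. Their bound has the shape found by \citet{FN71} for sums: Gaussian at moderate deviations and polynomial at large ones.

The usual proofs of such bounds use an exponential test function, whose expectation may be infinite under the hypotheses. Most of the work goes into repairing this. One truncates the increments, pays for the discarded part, estimates the truncated moment generating function, and balances the Chernoff parameter against the truncation level and the two moments. We change the test function instead. With $\xi$ exponential of rate $\lambda$, the function
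\begin{equation}\label{eq:phi}
\varphi(s)=\E(s+\xi)_+^p
\end{equation}
is a multiple of $e^{\lambda s}$ for $s\le0$ and grows like $s^p$ as $s\to\infty$. It therefore detects Gaussian decay, and it is integrable under a $p$-th moment.

\subsection{Main Contributions}

\begin{itemize}
\item We prove the main theorem of \citet{Lei26} under its original hypotheses, in the following stronger form. The entire proof is in Appendices~\ref{app:lemma} and~\ref{app:main}.

\begin{theorem}[Theorem~\ref{thm:main}, informal]
Let $g$ be a function of independent variables, and suppose that resampling the $i$-th one changes $g$ by at most $H_i(x_i,x_i')$. Then, for $p\ge2$, $\kappa=\max\{1,2^{p-3}\}$ and $a,b>0$,
\[
\P(g-\E g\ge a+b)\le\max\Big\{\exp\Big(-\frac{a^2}{2\kappa\sum_i\E H_i^2}\Big),\ \frac{\kappa\sum_i\E H_i^p}{b^p}\Big\}.
\]
\end{theorem}

\item The same lemma gives a maximal inequality for martingales (Theorem~\ref{thm:mart}). Its polynomial term involves only unconditional moments, and its constants are optimal for $2<p\le3$.

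\item Section~\ref{sec:appl} records the resulting generalization bound, with explicit constants.
\end{itemize}

\subsection{Related Work}

\textbf{Unbounded Differences.} \citet{Kon14} and \citet{MP21} extend McDiarmid's inequality to sub-Gaussian and sub-exponential increments. \citet[Corollary~29]{LL24} state a Gaussian-plus-polynomial bound under finite moments; \citet{Lei26} point out a gap in its derivation and give a proof by truncation. \citet{EEP26} obtain exponential upper tails under moments of order $p\in(1,2]$ for functions bounded above.

\medskip\noindent
\textbf{Fuk--Nagaev Inequalities.} The inequality for sums is due to \citet{FN71}; see also \citet{Nag79}. \citet{Fuk73} extended it to martingales with bounded conditional moments, and \citet[Section~3.6]{DF14} applied his result to separately Lipschitz functions. \citet{Rio17} obtained the optimal Gaussian constant by a quantile argument. \citet{MF25} carry that argument to smooth Banach spaces and deduce a McDiarmid-type bound. Thus the form of the inequality is classical, and all of these derivations rely on truncation.

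\medskip\noindent
\textbf{Non-Exponential Test Functions.} Replacing exponentials by the powers $(s-t)_+^p$ is an established idea \citep{Ben04,Pin06}. \citet{Pin13} bounds $\E(\sum_iX_i-t)_+^3$ by its Gaussian counterpart plus a sum of third moments. \citet[Proposition~5.1]{CDM19} and \citet{DMR23} derive Fuk--Nagaev bounds for dependent sequences by comparing the expectation of a smooth test function with a Gaussian expectation. These works are the closest in spirit to the present one; Appendix~\ref{app:novelty} gives a detailed comparison.

\section{Main Results}\label{sec:main}

\subsection{Preliminaries}

Let $x=(x_1,\dots,x_n)$ have independent coordinates in a measurable space $\mathcal X$, and let $x'$ be an independent copy of $x$. For a measurable $f:\mathcal X^n\to\R$, put $g=f(x)$ and $g_i=f(x_1,\dots,x_i',\dots,x_n)$. The stability hypothesis is that, for some measurable $H_i:\mathcal X^2\to\R_+$,
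\begin{equation}\label{eq:env}
|g-g_i|\le H_i(x_i,x_i')\quad\text{almost surely},\qquad i=1,\dots,n.
\end{equation}
We abbreviate $H_i(x_i,x_i')$ to $H_i$ and write $s_+=\max\{s,0\}$. Throughout, $p\ge2$ is real and
\[
M_q=\sum_{i=1}^n\E H_i^q,\qquad \kappa=\max\{1,2^{p-3}\}.
\]
If $M_2=0$, then $g$ is almost surely constant, so we assume $M_2>0$.

\subsection{Concentration Inequalities}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:env} and $M_p<\infty$. Then, for all $a,b>0$,
\begin{equation}\label{eq:one}
\P(g-\E g\ge a+b)\le\max\Big\{\exp\Big(-\frac{a^2}{2\kappa M_2}\Big),\ \frac{\kappa M_p}{b^p}\Big\}.
\end{equation}
In particular, for all $z>0$,
\begin{equation}\label{eq:two}
\P(|g-\E g|>z)\le 2^{p+1}\kappa\,\frac{M_p}{z^p}+2\exp\Big(-\frac{z^2}{8\kappa M_2}\Big).
\end{equation}
\end{theorem}

\begin{remark}[The original statement]
Theorem~2.2 of \citet{Lei26} bounds the left side of \eqref{eq:two} by $c_1M_pz^{-p}+2\exp(-c_2z^2/M_2)$, where
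\[
c_1=4\Big(4\,\frac{p+2}{p}\Big)^p,\qquad c_2=\frac1{2(p+2)^2e^p}.
\]
Since $\kappa\le2^{p-2}$, we have $2^{p+1}\kappa<4^p<c_1$ and $8\kappa\le2\cdot2^p<1/c_2$. Hence \eqref{eq:two} implies that theorem for every $p\ge2$ and $z>0$. At $p=3$, for example, the pair $(c_1,1/c_2)\approx(1185,1004)$ becomes $(16,8)$. Their companion result for $1<p<2$ is a separate statement and is not treated here.
\end{remark}

\begin{remark}[High-probability form]
Set both terms in \eqref{eq:one} equal to $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:hp}
g-\E g\le\sqrt{2\kappa M_2\log(1/\delta)}+(\kappa M_p/\delta)^{1/p}.
\end{equation}
\end{remark}

The argument extends to general martingales. This extension is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:mart}
Let $D_1,\dots,D_n\in L_p$ be martingale differences for a filtration $(\F_k)$. Put
\[
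\Delta_k=\sum_{i\le k}D_i,\qquad V_k=\sum_{i\le k}\E[D_i^2\mid\F_{i-1}],\qquad M=\sum_{i\le n}\E(D_i)_+^p.
\]
Then, for all $a,b,v>0$,
\[
\P\big(\Delta_k\ge a+b\text{ and }V_k\le v\text{ for some }k\le n\big)
\le\max\Big\{\exp\Big(-\frac{a^2}{2\kappa v}\Big),\ \frac{\kappa M}{b^p}\Big\}.
\]
\end{theorem}

\begin{remark}[Sharpness]
Let $2<p\le3$, so that $\kappa=1$. Whenever $V_n\le v$ almost surely, Theorem~\ref{thm:mart} gives
\[
\P\Big(\Delta_n>A\sqrt{v\log(1/\delta)}+B(M/\delta)^{1/p}\Big)\le\delta,\qquad 0<\delta<1,
\]
with $A=\sqrt2$ and $B=1$. Neither constant can be lowered, even if the other is raised.

For normalized sums of $n$ independent signs, $v=1$ and $M\to0$. The central limit theorem then gives $\P(N(0,1)>A\sqrt{\log(1/\delta)})\le\delta$, and letting $\delta\to0$ forces $A\ge\sqrt2$. Next take a single centered Bernoulli$(\theta)$ variable and $v=\delta=\theta(1-\theta)$. It equals $1-\theta$ with probability $\theta>\delta$, and $M\le\delta$. Hence $1-\theta\le A\sqrt{\delta\log(1/\delta)}+B$, and letting $\theta\to0$ forces $B\ge1$.

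We claim no optimality for $p>3$. The Gaussian constant of \citet{Rio17} does not depend on $p$, and the classical polynomial constant $(1+2/p)^p$ \citep{Nag79} stays bounded, whereas $\kappa$ grows with $p$.
\end{remark}

\section{Applications}\label{sec:appl}

We illustrate Theorem~\ref{thm:main} in the empirical risk setting of \citet[Section~3.1]{Lei26}. An algorithm maps a sample $S=(z_1,\dots,z_m)\sim\mathcal D^m$ to a hypothesis $A_S$, whose loss $\ell(A_S,z)\ge0$ is jointly measurable. The population and empirical risks are
\[
R=\E_{z\sim\mathcal D}\,\ell(A_S,z),\qquad R_{emp}=\frac1m\sum_{i=1}^m\ell(A_S,z_i).
\]
Let $S^i$ be the sample with $z_i$ replaced by $z_i'$.

\begin{assumption}\label{ass:stab}
There are $\beta,\beta'\ge0$ and nonnegative $H,G\in L_p(\mathcal D^2)$ such that, for all values of the arguments,
\[
|\ell(A_S,z)-\ell(A_{S^i},z)|\le\beta H(z_i,z_i'),\qquad
|\ell(A_S,z)-\ell(A_S,z')|\le\beta'G(z,z').
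\]
\end{assumption}

\begin{theorem}\label{thm:erm}
Under Assumption~\ref{ass:stab}, let $K=2\beta H+\beta'G/m$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
|R-R_{emp}|\le\beta\|H\|_1+\|K\|_2\sqrt{2\kappa m\log(2/\delta)}+\|K\|_p\,(2\kappa m/\delta)^{1/p}.
\]
\end{theorem}

\section{Conclusion and Future Works}

Both regimes of the finite-$L_p$ McDiarmid inequality come from a single test function. Each increment shifts its argument by a multiple of the variance and adds a multiple of the $p$-th moment to its value. The shifts produce the Gaussian term, and the additions produce the polynomial term. Two natural questions are \textbf{(i)} whether an equally short argument gives the optimal Gaussian constant for $p>3$, and \textbf{(ii)} whether a radial version of $\varphi$ works in smooth Banach spaces.

\section*{Impact Statement}

This work simplifies the proof of a probability inequality. It involves no data or deployed system, and its guarantees hold only under the stated moment and stability conditions.

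\begin{thebibliography}{99}

\bibitem[Bentkus(2004)]{Ben04}
V.~Bentkus. On Hoeffding's inequalities. \emph{Ann. Probab.}, 32:1650--1673, 2004.

\bibitem[Bousquet and Elisseeff(2002)]{BE02}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2:499--526, 2002.

\bibitem[Cuny et~al.(2019)]{CDM19}
C.~Cuny, J.~Dedecker, and F.~Merlev\`ede. Rates of convergence in invariance principles for random walks on linear groups via martingale methods. arXiv:1909.08270, 2019.

\bibitem[Dedecker and Fan(2014)]{DF14}
J.~Dedecker and X.~Fan. McDiarmid's martingale for a class of iterated random functions. arXiv:1402.4105, 2014.

\bibitem[Dedecker et~al.(2023)]{DMR23}
J.~Dedecker, F.~Merlev\`ede, and E.~Rio. Deviation inequalities for dependent sequences with applications to strong approximations. arXiv:2307.02255, 2023.

\bibitem[Eshima et~al.(2026)]{EEP26}
H.~Eshima, A.~R. Esposito, and A.~Paudice. A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization. arXiv:2610.21103, 2026.

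\bibitem[Freedman(1975)]{Fre75}
D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118, 1975.

\bibitem[Fuk(1973)]{Fuk73}
D.~Kh. Fuk. Certain probabilistic inequalities for martingales. \emph{Siberian Math. J.}, 14:131--137, 1973.

\bibitem[Fuk and Nagaev(1971)]{FN71}
D.~Kh. Fuk and S.~V. Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.}, 16:643--660, 1971.

\bibitem[Kontorovich(2014)]{Kon14}
A.~Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. In \emph{ICML}, 2014.

\bibitem[Lei et~al.(2026)]{Lei26}
Q.~Lei, S.~Bonnerjee, Y.~Han, and W.~B. Wu. Stability beyond bounded differences: Sharp generalization bounds under finite $L_p$ moments. In \emph{ICML}, 2026. arXiv:2606.06855.

\bibitem[Li and Liu(2024)]{LL24}
S.~Li and Y.~Liu. Concentration and moment inequalities for general functions of independent random variables with heavy tails. \emph{J. Mach. Learn. Res.}, 25, 2024.

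\bibitem[Maurer and Pontil(2021)]{MP21}
A.~Maurer and M.~Pontil. Concentration inequalities under sub-Gaussian and sub-exponential conditions. In \emph{NeurIPS}, 2021.

\bibitem[McDiarmid(1989)]{McD89}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Mollenhauer and Fiedler(2025)]{MF25}
M.~Mollenhauer and C.~Fiedler. Fuk--Nagaev inequality in smooth Banach spaces: Optimum bounds for distributions of heavy-tailed martingales. arXiv:2512.10012, 2025.

\bibitem[Nagaev(1979)]{Nag79}
S.~V. Nagaev. Large deviations of sums of independent random variables. \emph{Ann. Probab.}, 7:745--789, 1979.

\bibitem[Pinelis(2006)]{Pin06}
I.~Pinelis. On normal domination of (super)martingales. \emph{Electron. J. Probab.}, 11:1049--1070, 2006.

\bibitem[Pinelis(2012)]{Pin12}
I.~Pinelis. Rosenthal-type inequalities for martingales in 2-smooth Banach spaces. arXiv:1212.1912, 2012.

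\bibitem[Pinelis(2013)]{Pin13}
I.~Pinelis. Exact Rosenthal-type inequalities for $p=3$, and related results. arXiv:1302.6524, 2013.

\bibitem[Rio(2017)]{Rio17}
E.~Rio. About the constants in the Fuk--Nagaev inequalities. \emph{Electron. Commun. Probab.}, 22:1--12, 2017.

\end{thebibliography}

\newpage
\appendix
\section*{Appendices}

Appendix~\ref{app:novelty} compares the argument with earlier ones. Appendices~\ref{app:proofs} and~\ref{app:erm} contain the proofs, which invoke no result from the papers cited above.

\section{Technical novelty compared to existing literature}\label{app:novelty}

Passing from $g$ to its Doob martingale is routine. The difficulty lies in the martingale inequality, so a derivation that quotes \citet{Fuk73} or \citet{Rio17} has to be counted together with the proof it quotes. Table~\ref{tab:comp} lists the steps that remain after this reduction.

\begin{table}[h]
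\centering\small
\caption{Steps in proofs of the Gaussian-plus-polynomial bound for general $p$.}\label{tab:comp}
\begin{tabularx}{\textwidth}{@{}YYYY@{}}
\toprule
Proof & Large increments & Main estimate & Conclusion\\
\midrule
\citet{Lei26}, following \citet{Nag79} & Truncation, union bound, recentering & Moment generating function in two regimes & Four cases for the Chernoff parameter\\
\addlinespace
\citet{Rio17}; \citet{MF25} & Truncation, integrated quantile of the remainder & Moment interpolation, exponential series in three parts & Inverse Legendre transforms\\
\addlinespace
This paper & No separate treatment & One Taylor inequality & Markov's inequality\\
\bottomrule
\end{tabularx}
\end{table}

A cruder choice of parameters can shorten the case analysis in the first row. The truncation, the two-regime estimate and the balancing of $M_2$ against $M_p$ remain. Here all three disappear. The only parameter is $\lambda=a/(\kappa M_2)$, the choice one would make for sub-Gaussian increments.

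The test-function arguments of \citet{CDM19} and \citet{DMR23} concern stationary sequences and polynomial terms of order at most four. They pass through a Gaussian approximation and then estimate a Gaussian integral. In the present proof, the inequality $\varphi''\le\lambda\varphi'$ replaces the approximation, and lack of memory replaces the integral. This works for all real $p\ge2$ at once.

Several ingredients are borrowed. The Doob decomposition is that of \citet{McD89}, as used by \citet{DF14} and \citet{Lei26}. Inequality \eqref{eq:taylor} below is the one-sided form of a standard step in proofs of Rosenthal's inequality; see \citet[Lemma~1]{Pin12}. Subtracting the predictable variance and stopping, in Appendix~\ref{app:mart}, follows \citet{Fre75}. What we have not found in earlier work is the use of the smoothed power \eqref{eq:phi} and its one-step inequality \eqref{eq:step}.

\section{Proofs of Theorems in Section~\ref{sec:main}}\label{app:proofs}

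\subsection{Technical lemma}\label{app:lemma}

Let $\xi$ have density $\lambda e^{-\lambda u}$ on $u>0$, and let $\varphi(s)=\E(s+\xi)_+^p$. This function is positive and nondecreasing. For $t\ge0$,
\begin{equation}\label{eq:ends}
\varphi(-t)=e^{-\lambda t}\varphi(0),\qquad \varphi(t)\ge\varphi(0)+t^p,
\end{equation}
by the lack of memory of $\xi$ and by $(t+\xi)^p\ge\xi^p+t^p$, respectively.

\begin{lemma}\label{lem:step}
If $D\in L_p$, $\E D=0$ and $\E D^2\le\sigma^2$, then for every $s\in\R$,
\begin{equation}\label{eq:step}
\E\varphi(s+D)\le\varphi\big(s+\tfrac12\kappa\lambda\sigma^2\big)+\kappa\,\E D_+^p.
\end{equation}
\end{lemma}

\begin{proof}
Let $h(w)=w_+^p$, so that $h''(w)=p(p-1)w_+^{p-2}$, with $w_+^0$ read as $\mathbf 1\{w>0\}$. For all real $w,u$,
\[
h''(w+u)\le\kappa\big(h''(w)+h''(u)\big),
\]
because $w\mapsto w_+^{p-2}$ is subadditive when $p\le3$, and is convex and homogeneous of degree $p-2$ when $p\ge3$. Taylor's formula, used at $w$ and then at $0$, therefore gives, for all real $w,d$,
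\begin{equation}\label{eq:taylor}
h(w+d)-h(w)-h'(w)d=d^2\int_0^1(1-r)\,h''(w+rd)\,\mathrm dr\le\tfrac12\kappa\,h''(w)d^2+\kappa\,h(d).
\end{equation}
Integration by parts against the density of $\xi$ shows that
\[
\E h''(s+\xi)=\lambda\,\E h'(s+\xi)-\lambda h'(s)\le\lambda\,\E h'(s+\xi).
\]
Now put $w=s+\xi$ and $d=D$ in \eqref{eq:taylor}, with $\xi$ independent of $D$, and take expectations. The linear term vanishes, and with $c=\frac12\kappa\lambda\sigma^2$ we obtain
\[
\E\varphi(s+D)\le\E\big[h(s+\xi)+c\,h'(s+\xi)\big]+\kappa\,\E h(D).
\]
By convexity of $h$, the bracket is at most $h(s+c+\xi)$, whose mean is $\varphi(s+c)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Replacing the coordinates one at a time gives $|f(x)-f(x')|\le\sum_iH_i$ almost surely, so $g\in L_p$ by Fubini's theorem. Let $\F_k=\sigma(x_1,\dots,x_k)$ and $\Delta_k=\E[g\mid\F_k]-\E g$. Independence gives $\E[g_k\mid\F_k]=\E[g\mid\F_{k-1}]$, so the martingale differences are $D_k=\Delta_k-\Delta_{k-1}=\E[g-g_k\mid\F_k]$. Since $H_k$ is independent of $\F_{k-1}$, Jensen's inequality and \eqref{eq:env} give
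\[
\E\big[|D_k|^q\mid\F_{k-1}\big]\le\E H_k^q,\qquad q\in\{2,p\}.
\]
Lemma~\ref{lem:step}, applied conditionally on $\F_{k-1}$, now yields for every $s\in\R$
\[
\E\varphi(\Delta_k+s)\le\E\varphi\big(\Delta_{k-1}+s+\tfrac12\kappa\lambda\,\E H_k^2\big)+\kappa\,\E H_k^p.
\]
Take $\lambda=a/(\kappa M_2)$, so that the $n$ shifts add up to $a/2$. Starting from $s=-a$ and applying the last inequality for $k=n,\dots,1$, we get
\[
\E\varphi(g-\E g-a)\le\varphi(-a/2)+\kappa M_p.
\]
By Markov's inequality and \eqref{eq:ends},
\begin{equation}\label{eq:markov}
\P(g-\E g\ge a+b)\le\frac{\varphi(-a/2)+\kappa M_p}{\varphi(b)}
\le\frac{e^{-a^2/(2\kappa M_2)}\,\varphi(0)+\kappa M_p}{\varphi(0)+b^p}.
\end{equation}
The right side is a weighted average of $e^{-a^2/(2\kappa M_2)}$ and $\kappa M_p/b^p$, which proves \eqref{eq:one}. Applying \eqref{eq:one} to $f$ and $-f$ with $a=b=z/2$ gives \eqref{eq:two}.
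\end{proof}

\subsection{Proof of Theorem~\ref{thm:mart}}\label{app:mart}

\begin{proof}
Let $\tau$ be the first $k\le n$ with $\Delta_k\ge a+b$ and $V_k\le v$, and let $\tau=n$ if there is none. Replacing $D_k$ by $D_k\mathbf 1\{k\le\tau\}$ stops both $\Delta$ and $V$ at $\tau$ and does not increase $M$. It therefore suffices to bound the probability of $\{\Delta_n\ge a+b,\ V_n\le v\}$.

Take $\lambda=a/(\kappa v)$ and $W_k=\Delta_k-\frac12\kappa\lambda V_k-a/2$, so that $W_n\ge b$ on this event. Apply Lemma~\ref{lem:step} conditionally on $\F_{k-1}$, with the $\F_{k-1}$-measurable values $\sigma^2=V_k-V_{k-1}$ and $s=W_{k-1}-\frac12\kappa\lambda\sigma^2$. This gives
\[
\E\varphi(W_k)\le\E\varphi(W_{k-1})+\kappa\,\E(D_k)_+^p.
\]
Hence $\E\varphi(W_n)\le\varphi(-a/2)+\kappa M$. We conclude as in \eqref{eq:markov}, with $v$ and $M$ in place of $M_2$ and $M_p$.
\end{proof}

\section{Proof of the Theorem in Section~\ref{sec:appl}}\label{app:erm}

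\begin{proof}[Proof of Theorem~\ref{thm:erm}]
The reduction is that of \citet{BE02} and \citet{Lei26}. The second inequality of Assumption~\ref{ass:stab} and Fubini's theorem show that $R$ is finite for every sample. Replacing $z_i$ by an independent copy $z_i'$ changes $R$ by at most $\beta H(z_i,z_i')$, and changes $R_{emp}$ by at most $\beta H(z_i,z_i')+\beta'G(z_i,z_i')/m$. Both risks are thus integrable, as in Appendix~\ref{app:main}, and $g=R-R_{emp}$ satisfies \eqref{eq:env} with $H_i=K$ and $M_q=m\|K\|_q^q$.

Since $z_i$ is independent of $S^i$, and $S^i$ has the law of $S$, we have $\E R=\E\ell(A_{S^i},z_i)$. Therefore
\[
|\E g|\le\frac1m\sum_{i=1}^m\E\big|\ell(A_{S^i},z_i)-\ell(A_S,z_i)\big|\le\beta\|H\|_1.
\]
The claim follows from \eqref{eq:hp}, applied to $g$ and $-g$ with $\delta/2$ in place of $\delta$.
\end{proof}

\end{document}
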